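# When Does Model Predictive Electric Vehicle Charging Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-augmented charging algorithms rely on a Model Predictive Control (MPC) baseline to erase the effect of past deviations. We determine when it does so in the charging model of Li and Sun. If the supply line can feed at least four chargers at full rate, MPC forgets its initial state under every timetable of sessions if and only if the station is not oversubscribed. Past this threshold, for all cost weights and ramp limits, a periodic timetable can make the closed loop imitate any continuous map of an interval. An arbitrarily small change in one vehicle's demand can then alter the long-run average cost, so MPC is not Wasserstein robust. With four further chargers, the imitation works even when every driver is truthful. We also give a baseline that forgets exponentially fast on every station, with a time constant of optimal order.

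## I. Introduction

Charging stations for Electric Vehicles (EVs) are often *oversubscribed*: they have more chargers than their supply line can feed at full rate. MPC is a standard way to share the line [2]. It is also the safe baseline in the algorithm of Li and Sun [1], which follows a learned policy only within an "awareness radius" of the MPC action.

The analysis of that algorithm needs the effect of a deviation to die out once MPC resumes control. This property is called Wasserstein robustness [3]. In [1] it is argued from two observations: saturation draws states together, and a departure erases the demand at a charger. However, the shared line lets an EV pass an error to its neighbors before it leaves, and they can pass it to EVs that arrive later. This raises the question studied here:

*Every vehicle leaves. When does the station forget it?*

**Main Contributions.** We give three results.

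*A sharp threshold.* Consider $m$ chargers with rate limit $\bar b$ on a line of capacity $\gamma\ge4\bar b$. MPC always forgets exactly when $m\bar b\le\gamma$. On every other such station, the timetable alone can program it to iterate any continuous map of an interval, to any accuracy (Theorem IV.1). This disproves the Wasserstein robustness asserted in [1, Appendix B, Step 1].

*Failure with exact information.* Wrong user inputs are not the cause. If $m\ge\lceil\gamma/\bar b\rceil+4$, the same behavior occurs with exact demands, exact departure times and no solar variation. The cause is that MPC acts in anticipation of future exchanges of energy, and unforeseen events cancel those exchanges.

*A baseline that forgets.* A policy that plans a single move forgets exponentially fast, with constants independent of the number of chargers (Theorem IV.3).

**Related Literature.** Three lines of work are relevant.

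*1) Perturbation bounds for MPC.* Decay of perturbations is known for unconstrained linear time-varying systems [4], and it gives the robustness of MPC in [3]. Constrained problems need additional hypotheses [5]. Shima et al. [6] recently gave matrix inequalities that suffice for closed-loop contraction. These are sufficient conditions, whereas we obtain an exact criterion for the charging model.

*2) Complex behavior of optimizing controllers.* Arbitrary dynamics can arise from convex optimization when the objective or constraints are designed for the purpose [7], [8]. Löfberg [9] proves that stability of linear MPC is undecidable by encoding a system in the plant or constraints. Simple scheduling rules can also be chaotic [10]. In our theorem the plant, constraints and costs are given and do not depend on the map being imitated. We choose only the charging sessions.

*3) Techniques.* Our approximation by successive maxima and minima is a one-dimensional version of the max-min strings of Hanin and Sellke [11]. The proof for our baseline is a weighted form of the usual nonexpansiveness argument for projections. Related bounds for Max-Weight scheduling appear in [12].

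**Notation and Conventions.** We write $\|\cdot\|$ for the Euclidean norm and $[x]^+=\max\{x,0\}$, applied coordinatewise. Section II gives the model, Section III the constructions, and Section IV the results. Section V applies them to a published station. The main proofs are in the Appendix.

## II. Problem Formulation

### A. Charging Model

We use the model of [1] with zero solar injection.

*1) Sessions.* A session $(\alpha_j,\delta_j,\tilde\delta_j,\kappa_j,i)$ occupies charger $i$ at the times $\alpha_j\le t<\delta_j$. On arrival, the driver reports the true demand $\kappa_j$ and declares a departure time $\tilde\delta_j\ge\delta_j$. A *timetable* is a collection of sessions that do not overlap at any charger, with declared stays $\tilde\delta_j-\alpha_j$ bounded by some $D$. It is *truthful* if $\tilde\delta_j=\delta_j$ for all $j$.

*2) Dynamics.* The state $s_t=(e_t,b_t)$ lists the remaining demands and the charging rates. Let
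$$\mathcal K=\Big\{b\in[0,\bar b]^m:\ \textstyle\sum_i b_i\le\gamma\Big\}.$$
Actions lie in $[\underline a,\bar a]^m$, where $\underline a<0<\bar a$. For constants $\nu,\beta>0$,
$$e_{t+1}=[e_t-\nu b_t]^+,\qquad b_{t+1}=\mathrm{Proj}_{\mathcal K}(b_t+\beta a_t).$$
The state of a charger is then overwritten by $(0,0)$ if it is empty, and by $(\kappa_j,0)$ if EV $j$ has just arrived. In [1], a departure resets only the demand. Our negative results hold under either convention (Remark IV.4).

*3) Costs.* For arbitrary weights $\rho_b,\rho_a>0$, the stage cost is
$$c(s,a)=\tfrac12\big(\|e\|^2+\rho_b\|b\|^2+\rho_a\|a\|^2\big).$$

### B. Scheduling Baseline: Model Predictive Control

At each step, MPC minimizes the total cost until the last declared departure. It assumes that each EV present leaves as declared and that no other EV arrives. It then applies the first action, breaking ties by any deterministic rule.

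All results also cover *convex MPC*, which adds the constraint $b_t+\beta a_t\in\mathcal K$. This is a strictly convex program over a polyhedron whose right-hand side is affine in the state, so its action is unique and continuous in the state.

### C. Forgetting

A policy *forgets* under a timetable if $\|s_t-s_t'\|\to0$ for any two initial states.

For a fixed timetable and point masses, Wasserstein robustness [1], [3] says that the distance between nearby state-action pairs is multiplied by at most $h(t)$ after $t$ steps. Here $\sum_t h(t)$ is bounded independently of the horizon. Subdividing the segment between two initial conditions shows that a robust policy has no two trajectories that stay apart forever.

**Definition II.1.** Let $f:[0,1]\to\mathbb R$. A $P$-periodic timetable *realizes $f$ within $\varepsilon$* if there are constants $e^\circ$ and $\Lambda\ne0$ with the following properties.

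- At each time $nP$, exactly one EV present has not just arrived. Call it the *carrier*, and write its demand as $e^\circ+\Lambda\xi_n$. Successive carriers are different EVs.
- Under MPC, $|\xi_{n+1}-f(\xi_n)|\le\varepsilon$ whenever $\xi_n\in[0,1]$, whatever the rates at time $nP$.

## III. A Register Machine and a One-Move Baseline

### A. Register Machine

Our timetables make MPC run a small machine. The machine holds a stack of at most three real registers $(v_1,v_2,v_3)$, with $v_1$ on top. A *program* is a fixed finite list of the following instructions.

- PUSH a new top register with value $0$.
- DELETE any register.
- SHIFT $v_1$ by a constant.
- GATE$(n,\theta,\tau)$, where $\theta\in\mathbb R$, $\tau>0$ and $n$ is at most the stack height:
$$v_1\leftarrow v_1+\min\Big\{\tau,\ \frac{[\theta-S]^+}{n+1}\Big\},\qquad S=v_1+\dots+v_n.\tag{1}$$

Each register will be an EV. A gate will be a charging plan that is interrupted after time $\tau$.

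**Lemma III.1.** *Let $f$ be continuous on a compact interval and let $\varepsilon>0$. Some program maps the stack $(\xi)$ to a single register within $\varepsilon$ of $f(\xi)$, for all $\xi$ in the interval. It deletes the input register before it pushes the output register.*

*Proof.* For large $\tau$, a gate multiplies $[\theta-S]^+$ by $n/(n+1)$. The gate GATE$(n,\theta+(n+1)\tau,\tau)$, followed by a shift by $-\tau$, subtracts $\min\{\tau,[S-\theta]^+/(n+1)\}$ from $v_1$. Repeating these steps approximates the operations
$$v_1\leftarrow\max\{v_1,\ \theta-v_2-\dots-v_n\},\qquad v_1\leftarrow\min\{v_1,\ \theta-v_2-\dots-v_n\}\tag{2}$$
uniformly on bounded sets. Both operations are continuous, so we may treat them as instructions.

A push followed by both operations with $\theta=0$ gives an instruction READ$(n)$, which pushes minus the sum of the top $n$ registers. Reads and deletions double a value:
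$$(\xi)\to(-\xi,\xi)\to(\xi,-\xi,\xi)\to(\xi,\xi)\to(-2\xi,\xi,\xi)\to(-2\xi).$$
Hence we can produce $(G\xi)$ for any $G=4^j$ with $j\ge1$. By approximation, we may assume that $f$ is Lipschitz with constant at most $G/3$.

Now push, apply GATE$(2,\theta,\tau)$ with $\theta$ large and $\tau$ larger still, shift by $-\theta/3$, and push again. The stack becomes $(0,-G\xi/3,G\xi)$. Using (2) with $n=2$ and $n=3$, we can take the maximum of $v_1$ with any line of slope $G/3$, and its minimum with any line of slope $-2G/3$.

Traverse a grid of the interval from left to right. At each grid point $\zeta$, apply both operations with the lines through $(\zeta,f(\zeta))$. For $\xi\le\zeta$, this clips $v_1$ to an interval of length $G(\zeta-\xi)$ that contains $f(\xi)$. After the first grid point $\zeta\ge\xi$, the error is at most $G$ times the mesh, and later steps cannot increase it. Finally, delete the two lower registers. ∎

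### B. One-Move Baseline

Put $\chi=\min\{1,\beta\bar a/\bar b,\beta|\underline a|/\bar b\}$. Let $d_{ti}\in\{1,\dots,D\}$ be the declared remaining stay at charger $i$, with $d_{ti}=0$ if the charger is empty. Let
$$\bar e_t=[e_t-\nu b_t/\chi]^+$$
be the demand that would remain if the present rates decayed geometrically with ratio $1-\chi$. The baseline chooses
$$\hat b_t=\operatorname*{arg\,min}_{b\in\mathcal K}\ \sum_i d_{ti}(\bar e_{ti}-\nu b_i)^2+\rho_b\|b\|^2,\qquad a_t=\frac{\chi}{\beta}(\hat b_t-b_t).\tag{3}$$
This action respects the ramp limits. The policy values energy as if no further charging would follow, so it anticipates no future exchange.

## IV. Theoretical Guarantees

**Theorem IV.1.** *Fix any values of $\nu,\beta,\underline a,\bar a,\rho_b,\rho_a$.*

*(i) If $m\bar b\le\gamma$, then under every timetable any two MPC trajectories coincide from time $D$ on.*

*(ii) If $m\bar b>\gamma\ge4\bar b$, then every continuous $f:[0,1]\to\mathbb R$ is realized within every $\varepsilon>0$ by some periodic timetable.*

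*(iii) If $\gamma\ge4\bar b$ and $m\ge\lceil\gamma/\bar b\rceil+4$, the timetable in (ii) can be chosen truthful.*

**Corollary IV.2.** *Under the hypotheses of (ii), the following hold.*

*(a) There is a periodic timetable under which an arbitrarily small change in one initial demand can give $\liminf_n|\xi_n-\xi_n'|\ge1/4$.*

*(b) The timetable in (a) can be chosen so that the costs of these two trajectories over $T$ steps differ by $\Omega(T)$.*

*(c) For convex MPC, there is a periodic timetable under which $(\xi_n)$ follows any prescribed infinite itinerary through $[0.2,0.4]$ and $[0.6,0.8]$, for a suitable $\xi_0$.*

*Under the hypotheses of (iii), parts (a) and (c) hold with truthful timetables.*

Thus, for $\gamma\ge4\bar b$, MPC forgets under every timetable if and only if $m\bar b\le\gamma$. On an oversubscribed station it is not Wasserstein robust with any constant, even one that depends on the timetable. Part (c) gives exponential sensitivity: among $2^n$ initial values with distinct itineraries of length $n$, two lie within $1/(2^n-1)$ of each other and separate by at least $0.2$ within $n$ periods.

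These statements refute the robustness step in the proof of [1, Theorem IV.1]. We do not claim to refute its final ratio bounds, which contain an unspecified disturbance term.

**Theorem IV.3.** *Under any timetable, two trajectories of policy (3) satisfy*
$$\|s_t-s_t'\|+\|a_t-a_t'\|\le C\sqrt D\,\exp\!\big(-t/(2D)\big)\,\|s_0-s_0'\|,$$
*where $C$ depends only on $\nu$, $\beta$ and $\chi$. This remains true if $\mathcal K$ is any nonempty closed convex subset of $[0,\bar b]^m$ that is closed under decreasing coordinates toward zero.*

The order of the time constant is optimal. Under any policy, an initial demand difference larger than $2\nu\bar bD$ keeps at least half its size until that EV leaves.

**Remark IV.4.** The proofs of (ii) and (iii) never use the resetting of rates. They also tolerate a bounded terminal cost, and arbitrary actions during a bounded number of steps around each arrival or early departure. They therefore cover the state estimator of [1], an arbitrary first action, and an MPC that is told of arrivals a fixed number of steps ahead.

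## V. Case Study

One panel of the Caltech garage described in [2] has 54 chargers of 6.7 kW behind a 150 kVA transformer. Treating the transformer as a single line gives $\gamma/\bar b\approx22.4$. In our model, MPC then always forgets with at most 22 chargers. It can fail to forget with 23, and it can fail with truthful drivers from 27 on. The experiments in [1] use two chargers with separate rate limits, so they do not exercise this coupling.

This is a worst-case statement about the model. The deployed system has three-phase constraints and a different objective. Our timetables also use demands and declared stays far larger than those seen in practice. We report no simulations.

## VI. Concluding Remarks

On a line that can feed at least four chargers, oversubscription is exactly what allows MPC to keep and amplify information about EVs that have left. An analysis that relies on forgetting therefore needs either a restriction on the sessions or a different baseline.

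We have not settled lines with $\gamma<4\bar b$, or truthful timetables for the at most four station sizes between parts (i) and (iii). We prove no cost guarantee for policy (3). It would also be useful to know how much randomness in the arrivals restores forgetting.

## Appendix

### A. Proof of Theorem IV.1

For (i), the set $\mathcal K$ is a box. An optimal action never triggers the projection, since a smaller action would reach the same state. The optimization thus splits into one strictly convex problem per charger. Each arriving EV starts from $(\kappa_j,0)$ and evolves independently of the others. By time $D$ all initial EVs have left, which proves (i).

For (ii) and (iii), we first choose a program, then a large time scale $H$, and last a large integer $L$.

***Step 1. Reduction to Continuous Time.*** Fix $g\in(0,\bar b]$, to be specified later. Measure time in units of $L$ steps, rates in units of $g$, energy in units of $\nu gL$, and cost in units of $(\nu g)^2L^3$. The rate limit becomes $r=\bar b/g\ge1$, and the line limit becomes $\Gamma=\gamma/g\ge4r$. Event times are rounded to whole steps.

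A *phase* is an interval $[0,\tau]$ with no arrival or early departure in its interior. Its initial rates are arbitrary, and it contains two kinds of EVs:

- at most four *workers*, whose demands and declared stays converge to $e_j$ and $d_j$ as $L\to\infty$;
- $q$ *blockers*, with demands $\sqrt L+O(1)$ and a common declared stay $w\ge\tau$.

If $q=0$, we put $w=0$ and allow any $\tau$.

**Lemma A.1.** *As $L\to\infty$, MPC behaves as follows during a phase.*

*(a) If $qr\ge\Gamma$, the energy delivered to workers tends to zero.*

*(b) If $qr<\Gamma$, the workers' demands converge uniformly to the unique optimal demands of the reduced problem*
$$\min\ F=\frac12\sum_j\int_0^{d_j}\big([e_j-E_j(\sigma)]^+\big)^2d\sigma,$$
*where $E_j(0)=0$, $0\le\dot E_j\le r$, and $\sum_j\dot E_j\le\Gamma-qr$ on $[0,w]$. The blockers' cost is within $o(1)$ of its value at the constant rate $r$.*

*Proof.* Predictions are exact inside a phase. By Bellman's principle, the executed actions are the beginning of a plan that is optimal at time $0$.

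Let $E_j$ be the integral of the rate of EV $j$ under a plan. These functions are $r$-Lipschitz. The rate and action costs are $O(L^{-2})$, so the plan costs $F+\Psi_L+o(1)$. Here $\Psi_L$ is the blockers' demand cost, which satisfies
$$\Psi_L=C_L-\sqrt L\int_0^w\sum_{\text{blockers}}E_j\,d\sigma+O(1)\tag{4}$$
with $C_L$ independent of the plan.

Any two points of $\mathcal K$ can be joined by a linear ramp in a bounded number of steps. So any fixed feasible piecewise constant rate profile can be tracked with error $O(1/L)$ in $E$.

For (a), compare with the plan that gives each blocker the rate $\Gamma/q$. By (4), the optimal plan satisfies
$$\int_0^w\Big(\Gamma\sigma-\sum_{\text{blockers}}E_j\Big)d\sigma=O(L^{-1/2}).$$
The integrand is Lipschitz and dominates the energy delivered to workers. This proves (a).

For (b), the same comparison with rate $r$ shows that every uniform limit of optimal plans charges the blockers at rate $r$. Such a limit is therefore feasible for the reduced problem.

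Let $F^*$ be the optimal value of the reduced problem, and let $\Psi_L^\circ$ be the value of $\Psi_L$ when each blocker has $E_j(\sigma)=r\sigma$. At every time, every plan has blocker cost at least the corresponding term of $\Psi_L^\circ$. Now track a profile that gives the blockers rate $r$ and gives the workers a piecewise constant, nearly optimal solution of the reduced problem. This is feasible after time $w$ because $4r\le\Gamma$, and it has $\Psi_L=\Psi_L^\circ+O(L^{-1/2})$. Hence the optimal plans satisfy
$$\limsup_{L\to\infty}\,\big(F+\Psi_L-\Psi_L^\circ\big)\le F^*.$$
By Arzelà–Ascoli, every limit is optimal for the reduced problem, and $\Psi_L-\Psi_L^\circ\to0$.

Finally, averaging two solutions with different demand trajectories strictly lowers $F$. So the optimal demands are unique. ∎

***Step 2. Planning over a Window.*** A *path* is a vector of nondecreasing functions $u_i$ on $[0,w]$, with $u(0)=0$ and $\sum_i u_i(\sigma)=\sigma$. Write $U=u(w)$. Up to an additive constant, both constructions will lead to the cost
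$$\frac12\int_0^w\sum_i(x_i-u_i)^2d\sigma+\frac H2\sum_i(z_i-U_i)^2+R_H(U),\tag{5}$$
where $\sup|R_H|=o(H)$.

**Lemma A.2.** *Suppose that $H\to\infty$ and that the data converge to $(x,z)$. Then minimizers of (5) converge to the path*
$$u_i(\sigma)=\min\{U_i,\ [x_i-\lambda(\sigma)]^+\},\qquad U_i=[z_i-M]^+,\tag{6}$$
*where $M$ and $\lambda(\sigma)$ are chosen so that $\sum_iU_i=w$ and $\sum_iu_i(\sigma)=\sigma$.*

*Proof.* Dividing (5) by $H$ shows that $U$ converges to the projection of $z$ onto the simplex $\{U\ge0:\sum_iU_i=w\}$. That projection is $[z-M]^+$.

For fixed $U$, the first formula in (6) is the projection of $x$ onto $\{0\le u\le U:\sum_iu_i=\sigma\}$. It minimizes the integrand of (5) at each $\sigma$, and it is nondecreasing in $\sigma$. It is therefore the unique optimal path ending at $U$. It depends continuously on $(x,U)$. ∎

In words, $z$ determines each worker's total share, and $x$ determines the order in which the shares are allocated.

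***Step 3. Implementing a Gate.*** A register with value $v_i$ will be a worker with parameters
$$x_i=o_i'+v_i,\qquad z_i=o_i+v_i.$$
The *offsets* $o_i',o_i$ do not depend on the input. Executing a path until time $\tau$ will lower both parameters by $u_i(\tau)$. A SHIFT only changes the offsets and has no physical effect. Let $B$ bound all register values in the program for inputs in $[0,1]$.

Consider GATE$(n,\theta,\tau)$, and put $C=4B+|\theta|+\tau+1$. Suppose that

- (G1) $o_1'-o_i'\ge\tau+2B$ for all $i\ge2$;
- (G2) for some $\ell$, we have $o_i\ge\ell+C$ when $i\le n$, and $o_i\le\ell-C$ when $i>n$.

Choose the window
$$w=\theta+\sum_{i\le n}(o_i-\ell)>\tau.$$
Add one more worker, the *probe*, with $z_0=\ell$ and with a constant $x_0>\max\{\ell,\ o_1'+B+w\}$.

Let $M$ solve $[\ell-M]^++n(\ell-M)=\theta-S$. Then $|M-\ell|\le|\theta|+3B$. By (G2), $z_i-M>\tau$ for $1\le i\le n$, and $z_i<M$ for $i>n$. So $M$ is the level in (6), and
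$$U_0=\frac{[\theta-S]^+}{n+1},\qquad U_1>\tau.$$

The path (6) first allocates the probe's entire share. By (G1), it then allocates only to register 1 until time $\tau$. Thus
$$u_1(\tau)=\tau-\min\{\tau,U_0\},\qquad u_i(\tau)=0\quad(i\ge2).$$
After both offsets of register 1 are lowered by $\tau$, this is exactly (1).

***Step 4. The Timetable for (ii).*** Use only $m'=\lfloor\gamma/\bar b\rfloor+1$ chargers, so that $5\le m'\le m$. Take $g=m'\bar b-\gamma$, which gives $\Gamma=m'r-1$. Let $t$ be the rescaled time since the start of the period. A worker with parameters $(x,z)$ at time $t$ has
$$\text{demand } 2rH-rt-x,\qquad\text{declared departure time } H-y,\quad y=(z-x)/r.$$

*Rounds.* A round with parameters $(w,\tau)$ begins by filling all chargers not used by workers with blockers. There is at least one blocker. The blockers declare a stay of $w$, but leave after time $\tau$.

For large $H$, no worker's demand can be met before its declared departure. An optimal solution of the reduced problem therefore uses the whole line during the window and charges at rate $r$ afterwards. Let $u_i$ be the energy withheld from worker $i$, relative to the rate $r$. Then $u$ is a path, and every path is feasible because $r\ge1$. The round lowers $x_i$ and $z_i$ by $u_i(\tau)$.

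Since $\sum_iu_i$ is fixed, the cost during the window is the first term of (5) plus a constant. Put $\zeta_i=x_i-U_i$ and $t'=t+w$. Up to a constant, the later cost of worker $i$ is
$$\frac{H-y_i-t'}{2}\,\zeta_i^2-\zeta_i\int_{t'}^{H-y_i}(2rH-r\sigma)\,d\sigma=\frac H2\zeta_i^2+rHy_i\zeta_i-A\zeta_i+O(1),$$
where $A$ does not depend on $i$. Since $\sum_i\zeta_i$ is fixed and $\zeta_i+ry_i=z_i-U_i$, the total cost has the form (5).

*The program.* Extend $f$ continuously to $\mathbb R$. First approximate READ$(1)$ and delete the input. Then apply Lemma III.1 to $v\mapsto2f(-v)$. The resulting output $v$ is uniformly as close to $2f(\xi)$ as we wish.

Run one round for each gate. Newly pushed registers and the probe arrive at its start. The probe, and any registers deleted before the next round, leave at its end. Append one transfer round of duration $B+1$, described below, and then a wait of any length $\tau_0\ge0$. The rescaled period $p$ is the sum of all these durations.

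Give the input the offsets $o'=o=0$. Give the $j$th pushed register the initial offsets $o'=jK$ and $o=jK-J$. Neither $p$ nor the later changes in the offsets depend on $K$ or $J$.

For large $K$, condition (G1) holds at every gate, and (G2) holds at every gate after the input is deleted. The earlier gates have $n$ equal to the stack height, so (G2) holds there for every $J$ by taking $\ell$ low enough. Choose $J$ so that the output register finishes with
$$o=-2rp-B/2-1.$$

*The transfer.* The last round has $w=2B+2$ and $\tau=B+1$. Its workers are the output register and a new EV with
$$x=B/2+1-rp,\qquad z=o+B+2.$$
By (6), the output register's share is $(v+B)/2\in[0,B]$, and the new EV's share exceeds $\tau$. For large $K$, the output register's share is allocated first. The new EV thus has $u(\tau)=\tau-(v+B)/2$, and it ends with
$$x=v/2-rp,\qquad z=v/2-2rp.$$

The output register now leaves. During the wait, the new EV charges alone at rate $r$, so its parameters do not change. At time $p$ it has demand $2rH-v/2$ and declared remaining stay $H$. This is precisely the input of the next period, with $\xi$ replaced by $v/2$.

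Place this EV on the input's charger, and keep all other registers on three other chargers. The timetable is then periodic.

***Step 5. The Timetable for (iii).*** Put $k=\lceil\gamma/\bar b\rceil-1$ and $g=\gamma-k\bar b$. Then $\Gamma=kr+1\le(k+1)r$. Reserve $k+1$ chargers for blockers and four for workers.

*Rounds.* Each gate occupies a round of duration $2H$, with the following events.

1. At time $0$, newly pushed registers and the probe arrive. So do $k$ blockers, which stay until time $w$.
2. At time $\tau$, one more blocker arrives and stays until time $w$.
3. At time $w$, the blockers are replaced by $k+1$ new ones, which stay until time $2H$.

A register leaves at the end of the last round that uses it. A worker with parameter $x$ has demand $rH+x$. The probe stays for time
$$w+H-\sqrt{2\eta H/r},\qquad \eta=x_0-z_0>0,$$
so it leaves within the round when $H$ is large. Every driver declares the true departure time.

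By Lemma A.1(a), the workers receive no energy after time $\tau$ in the limit. Before time $\tau$, they follow the reduced problem with total rate $1$ on $[0,w]$. For large $H$, its solution uses all of this rate and then charges each worker at rate $r$. The delivered energies form a path $u$, and the cost during the window is again the first term of (5) plus a constant.

Put $\zeta_i=x_i-U_i$. A register has time to finish charging, so its later cost is
$$\frac{(rH+\zeta_i)^3}{6r}=\text{const}+\frac{rH^2}{2}\zeta_i+\frac H2\zeta_i^2+O(1).$$
The probe leaves before finishing. Its cost is the same expression minus
$$\frac{(\sqrt{2\eta rH}+\zeta_0)^3}{6r}=\text{const}+\eta H\zeta_0+O(\sqrt H).$$
Since $\sum_i\zeta_i$ is fixed, we obtain (5), with $z_i=x_i$ for the registers and $z_0=x_0-\eta$ for the probe.

*The program.* Use Lemma III.1 for $f$. Give the input the offset $0$, and give the $j$th pushed register the initial offsets $o=o'=jK$. For large $K$, conditions (G1) and (G2) hold at every gate, and the output finishes with an offset $o>0$.

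Let the output charge alone for time $o/r$. Its demand becomes $rH+v$, and it stays on as the input of the next period. Once the input has left, keep registers off its charger until the output arrives there. This is possible because there are at most three registers at a time. The timetable is then periodic and truthful.

***Step 6. Choice of the Scales.*** In either construction, choose the program so that the limiting period map $f_\infty$ is within $\varepsilon/3$ of $f$. Let $f_H$ be the period map obtained from the reduced problems.

Applying Lemma A.2 round by round shows that $f_H(\xi^H)\to f_\infty(\xi)$ whenever $\xi^H\to\xi$ in $[0,1]$. By compactness, we can fix $H$ so that $|f_H-f|\le2\varepsilon/3$ on $[0,1]$.

Now let $L\to\infty$, with inputs $\xi^L\to\xi$ and arbitrary initial rates. Applying Lemma A.1 phase by phase shows that the actual output converges to $f_H(\xi)$. If Definition II.1 failed for arbitrarily large $L$, a convergent subsequence of violating inputs would contradict this limit. So every sufficiently large $L$ works. ∎

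### B. Proof of Corollary IV.2

Throughout, the initial rates are zero.

*Part (a).* Let $f=0.1$ on $[0,0.4]$ and $f=0.9$ on $[0.6,1]$, with linear interpolation between. Take $\varepsilon=0.05$, so that all iterates stay in $[0,1]$.

Let $\mathcal U$ be the set of $\xi_0$ for which some iterate is at most $0.4$. For $\xi_0\in\mathcal U$, all late iterates are at most $0.15$. For $\xi_0\notin\mathcal U$, all iterates exceed $0.4$. Since $0\in\mathcal U$ and $1\notin\mathcal U$, there are arbitrarily close points of the two kinds.

*Part (b).* Use the timetable of Step 4. By Lemma A.1(b), the cost of a period is
$$\frac12\int_0^p\sum_i\big(2rH-rt-x_i(t)\big)^2dt,$$
up to an input-independent term and an error that vanishes as $L\to\infty$. As $H\to\infty$, its input-dependent part is $-2rH\int_0^p\sum_ix_i\,dt+O(1)$.

During the rounds, $\sum_ix_i$ differs from an input-independent function by at most $3B+o(1)$. The total duration of the rounds does not depend on $\tau_0$. During the wait, the sum equals $\xi_{n+1}-rp$. Hence period $n$ costs
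$$\text{const}-2rH\big(\tau_0\,\xi_{n+1}+O(1)\big),$$
where the error term is bounded independently of $\tau_0$ once $H$ and then $L$ are large.

Choose $\tau_0$ large. The two trajectories of part (a) then have a cost gap of fixed sign, bounded away from zero, in every late period.

*Part (c).* Let $f=0.1$ on $[0,0.2]\cup[0.8,1]$ and $f=0.9$ on $[0.4,0.6]$, with linear interpolation elsewhere. Take $\varepsilon=0.1$. Under convex MPC, each $\xi_n$ is continuous in $\xi_0$.

Suppose that $\xi_n$ covers $[0.2,0.8]$ as $\xi_0$ ranges over a compact interval. There is a compact subinterval on which $\xi_n$ stays in the prescribed interval and attains both its endpoints. On that subinterval, $\xi_{n+1}$ takes a value at most $0.2$ and a value at least $0.8$, so it again covers $[0.2,0.8]$. Any point in the intersection of these nested intervals has the prescribed itinerary. ∎

### C. Proof of Theorem IV.3

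***Step 1. Closed Dynamics for $\bar e$.*** Decreasing a coordinate preserves feasibility, so (3) gives $\nu\hat b_t\le\bar e_t$. While an EV stays, its rate satisfies $b_{t+1}=(1-\chi)b_t+\chi\hat b_t$. With $\zeta_t=e_t-\nu b_t/\chi$, the dynamics give
$$\zeta_{t+1}=\max\{\zeta_t-\nu\hat b_t,\ -\nu b_{t+1}/\chi\},\qquad \bar e_{t+1}=\bar e_t-\nu\hat b_t.$$

If $\zeta_{0i}\ge0$, then $\zeta_{ti}=\bar e_{ti}$ throughout the stay. Otherwise $\hat b_{ti}=0$, the rate decreases, and $\zeta_{ti}=\max\{\zeta_{0i},-\nu b_{ti}/\chi\}$. In both cases, an initial EV satisfies
$$e_{ti}=\big[\bar e_{ti}-[-\zeta_{0i}]^++\nu b_{ti}/\chi\big]^+.\tag{7}$$
For later EVs, the same formula holds without the middle term.

***Step 2. Contraction.*** For two trajectories, put
$$y_t=\bar e_t-\bar e_t',\qquad q_t=\nu(\hat b_t-\hat b_t'),\qquad V_t=\sum_id_{ti}y_{ti}^2.$$
Adding the two optimality conditions for (3) gives $\sum_id_{ti}(y_{ti}-q_{ti})q_{ti}\ge0$. Therefore
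$$V_t\ge\sum_id_{ti}(y_{ti}-q_{ti})^2+\sum_id_{ti}q_{ti}^2.$$

Each remaining EV's weight drops by one at the next step. Departures remove terms from $V$, and arrivals add zero terms. Hence $V_{t+1}\le(1-1/D)V_t$, and
$$\|y_t\|,\ \|q_t\|\le\sqrt{V_t}\le\sqrt D\,\exp\!\big(-t/(2D)\big)\,\|y_0\|.$$

***Step 3. Recovering the State.*** Rates restart from zero on arrival, and stays last at most $D$ steps. Unrolling the rate recursion, whose weights sum to at most one, gives
$$\|b_t-b_t'\|\le\mathbf 1_{\{t<D\}}\|b_0-b_0'\|+\frac1\nu\max_{[t-D]^+\le t'<t}\|q_{t'}\|.$$
The middle term of (7) is also absent for $t\ge D$. Both $\bar e_0$ and $\zeta_0$ are Lipschitz functions of $s_0$. Combining these estimates with (7) and (3) proves the theorem. ∎
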